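# A Direct Proof of Optimal Partitioning and Batching for Multi-user Co-inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge server with a graphics processing unit (GPU) can process the same inference sub-task for many mobile users in one batch, which couples their offloading decisions. Shi, Zhou, Niu, Jiang, and Geng showed that the coupling disappears when the users share a deadline and the edge latency does not depend on the batch size. In their model, the server is at least as fast as every device, each device can meet the deadline alone, and returning the final result is free. User energy is then minimized by offloading a suffix of each task, running one batch per sub-task as late as possible, and using the lowest feasible device frequencies. We give a simpler proof of this theorem under the same assumptions. One telescoping sum bounds the energy of each user from below, and one explicit schedule attains all these bounds. The proof replaces the original backward induction and exchange argument, and it also establishes that an optimum exists.

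## I. Introduction

Mobile applications increasingly depend on deep neural networks (DNNs), whose inference must finish on time and on a limited battery. In device-edge co-inference, a device computes some layers of the DNN and leaves the others to a nearby server [1]. When many devices run the same DNN, a GPU at the server can serve them together by *batch processing*. A batch must wait for its slowest member, however, so the choices of one user affect what the others can do.

The structure of optimal offloading is well understood when users do not compete for the server. For one device with a chain of tasks, Zhang, Wen, and Wu [2] derive the *one-climb* policy, in which execution moves to the server at most once. Yan, Bi, Zhang, and Tao [3] prove such a property for users with dependent tasks, each task having its own server core. They argue by contradiction, moving to the server a local segment that lies between two offloaded segments.

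Batching has also been studied together with radio resource allocation [4], [5]. In particular, for a fixed assignment of whole tasks to batches, Cang, Chen, and Huang [5] show that it is optimal to start each batch as late as possible. For partitioned DNNs, Xu, Zhou, and Niu [6] add GPU frequency scaling, and impose a common partition point and greedy batching as constraints. Tang *et al.* [7] set the batch starting time by counting back from a common deadline.

The result considered here is Theorem 1 of Shi, Zhou, Niu, Jiang, and Geng [8], which identifies an optimum among all offloading patterns and batch schedules. Its proof in [8], the only one we know of, takes an optimal solution as given and rearranges it by backward induction over the sub-tasks. Each step distinguishes four placements of two consecutive sub-tasks, merges batches, and excludes one placement by an exchange argument. Every intermediate schedule has to remain feasible for all users.

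In this work, no schedule is rearranged. We look at one user and at the *first* sub-task it offloads. The time and energy spent up to that point, together with the least time needed afterwards, define a single-user problem whose value is a lower bound. We then check that the solutions of these problems fit into one timetable.

The ingredients are known. The timetable, its interpretation as a list of latest starting times, and the comparison of local with edge latencies all appear in [8]. Latest starting times go back to the critical-path method [9], and bounding a scheduling problem by ignoring competition for the machine is standard. Our contributions are as follows.

- We prove Theorem 1 of [8] in full, including the existence of an optimum, by a lower bound and a matching construction. The proof uses no lemma from earlier work.
- We show that the lower bound remains valid for different deadlines and batch-dependent latencies, provided that no batch is faster than a batch of size one.
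- We show that the theorem survives an energy charge for returning the result if the result is no larger than any intermediate output, and that it can fail otherwise.

Section II states the model and the problem. Section III presents the theorem and the resulting algorithm. Section IV gives the two extensions, and Section V concludes. The proofs are in the appendices.

## II. System Model and Problem Formulation

We use the model of [8], in which $M$ users share an edge server with one GPU. User $m$ has its input at time $0$ and must finish by time $l_m$. Table I collects the notation.

**Table I. Main notation**

| Notation | Meaning |
|---|---|
| $A_n$; $W_n$; $B_n$ | Workload of sub-task $n$; cumulative workload; output size |
| $x_{m,n,k}$; $f_m$ | Placement of a sub-task; device frequency |
| $y^{\rm u}_{m,n}$; $y^{\rm d}_{m,n}$ | Upload and download indicators |
| $u_{m,n}$; $d_{m,n}$ | Upload and download latencies |
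| $e^{\rm u}_{m,n}$; $e^{\rm d}_{m,n}$ | Upload and download energies |
| $b_{n,k}$; $F_n(\cdot)$ | Batch size; edge latency |
| $t_{m,n}$; $s_k$ | Sub-task completion time; batch starting time |

### A. DNN Inference Task Model

Every user runs the same chain of $N$ sub-tasks. Sub-task $n$ has workload $A_n>0$ and output size $B_n$, and the input has size $B_0$. We write $W_n=A_1+\dots+A_n$, with $W_0=0$.

### B. Co-inference Model

The binary variable $x_{m,n,0}$ equals one if user $m$ computes sub-task $n$ locally. Since the input is on the device, $x_{m,0,0}=1$.

*1) Local computation:* User $m$ selects a frequency $f_m\in[f_{m,\min},f_{m,\max}]$, where $f_{m,\min}>0$. Computing sub-task $n$ takes time $A_n/f_m$ and energy $\kappa_mA_nf_m^2$, where $\kappa_m\ge0$. Each device is assumed able to meet its deadline alone:

$$W_N/f_{m,\max}\le l_m. \tag{1}$$

*2) Data transmission:* Data are transmitted when execution changes sides. For $0\le n<N$,

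$$y^{\rm u}_{m,n}=\mathbb 1\{x_{m,n,0}>x_{m,n+1,0}\},\qquad y^{\rm d}_{m,n}=\mathbb 1\{x_{m,n,0}<x_{m,n+1,0}\}. \tag{2}$$

With link rates $R^{\rm u}_m$ and $R^{\rm d}_m$, an upload takes time $u_{m,n}=B_n/R^{\rm u}_m$ and a download takes time $d_{m,n}=B_n/R^{\rm d}_m$. Their energies are $e^{\rm u}_{m,n}=p^{\rm u}_mu_{m,n}$ and $e^{\rm d}_{m,n}=p^{\rm d}_md_{m,n}$, where $p^{\rm u}_m$ and $p^{\rm d}_m$ are the radio powers. Nothing is transmitted after sub-task $N$, so we set $u_{m,N}=e^{\rm u}_{m,N}=0$.

### C. Batch Processing Model

For $1\le k\le MN$, the binary variable $x_{m,n,k}$ equals one if sub-task $n$ of user $m$ is in batch $k$. Let $b_{n,k}=\sum_m x_{m,n,k}$. Each sub-task has exactly one placement, and a batch contains only one kind of sub-task:

$$\sum_{k=0}^{MN}x_{m,n,k}=1,\qquad b_{n,k}\,b_{n',k}=0\quad(k\ge1,\ n\ne n'). \tag{3}$$

A batch of $b$ copies of sub-task $n$ takes time $F_n(b)\ge0$, with $F_n(0)=0$. It waits for its inputs and for the preceding batch:

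$$s_k\ge t_{m,n-1}+u_{m,n-1}\,y^{\rm u}_{m,n-1}\qquad\text{if }x_{m,n,k}=1,\ k\ge1, \tag{4}$$

$$s_{k+1}\ge s_k+F_n(b_{n,k})\qquad\text{for all }n\text{ and }1\le k<MN. \tag{5}$$

The completion times satisfy

$$t_{m,n}\ge t_{m,n-1}+d_{m,n-1}\,y^{\rm d}_{m,n-1}+A_n/f_m\qquad\text{if }x_{m,n,0}=1, \tag{6}$$

$$t_{m,n}\ge s_k+F_n(b_{n,k})\qquad\text{if }x_{m,n,k}=1,\ k\ge1. \tag{7}$$

As in [8], the server is assumed to be at least as fast as every device:

$$F_n(1)\le A_n/f_{m,\max}\qquad\text{for all }m,n. \tag{8}$$

### D. Problem Formulation

The problem is to minimize the total energy of the users:

$$\min_{x,s,t,f}\ \sum_{m=1}^M\left[\sum_{n=1}^N\kappa_mA_nf_m^2x_{m,n,0}+\sum_{n=0}^{N-1}\left(e^{\rm u}_{m,n}y^{\rm u}_{m,n}+e^{\rm d}_{m,n}y^{\rm d}_{m,n}\right)\right] \tag{P1}$$

subject to (2)–(7) and

$$t_{m,0}=0,\quad t_{m,N}\le l_m,\quad t_{m,n}\ge0,\quad s_k\ge0,\quad f_{m,\min}\le f_m\le f_{m,\max}. \tag{9}$$

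In [8], the transmission sum is printed with the range $1\le n\le N$, which affects its two ends.

- The printed sum omits the energy of uploading the raw input. Our proof of Theorem 1 uses only that the transmission energies are nonnegative, so it covers this reading too, with $e^{\rm u}_{m,0}=0$.
- The printed term $n=N$ refers to a sub-task $N+1$ that is not defined. We take this term to be zero, in agreement with the deadline constraint and the proof in [8]. Section IV-B treats the alternative of charging for the result.

## III. Simplified Problem and Its Optimal Solution

Following [8], we make two simplifications: 1) $l_m=l$ for every user, and 2) $F_n(b)=F_n(1)$ for every $b\ge1$. Define the timetable

$$s_k^*=l-\sum_{n=k}^NF_n(1),\qquad k\ge1. \tag{10}$$

Thus $s_k^*=l$ for $k>N$, and $s^*_k=s^*_{k+1}-F_k(1)$ for $k\le N$.

**Theorem 1** ([8, Theorem 1])**.** *Assume (1), (8), and simplifications 1) and 2). Then P1 has an optimal solution $x^*,s^*,t^*,f^*$ with the following properties.*

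*(i) Each user offloads a suffix of its task: if $x^*_{m,n,0}=0$, then $x^*_{m,n',0}=0$ for all $n\le n'\le N$.*

*(ii) All offloaded copies of sub-task $n$ are in batch $n$, which starts at the time $s_n^*$ in (10). In particular, $b^*_{n,k}b^*_{n,k'}=0$ for distinct $k,k'\ge1$.*

*(iii) Given the sub-tasks that user $m$ offloads, $f_m^*$ is the lowest frequency in $[f_{m,\min},f_{m,\max}]$ with which it can meet the deadline $l$.*

*Proof.* See Appendix A. ∎

The proof compares P1 with a problem for each user separately. Suppose that user $m$ computes $q$ sub-tasks at frequency $f$ and sends the rest to a server of its own. Its best choice of $q\in\{0,\dots,N\}$ and $f\in[f_{m,\min},f_{m,\max}]$ solves

$$\min_{q,f}\ E_m(q,f)=\kappa_mW_qf^2+e^{\rm u}_{m,q} \tag{P2}$$

subject to

$$\frac{W_q}{f}+u_{m,q}+\sum_{n=q+1}^NF_n(1)\le l. \tag{11}$$

Appendix A shows that the optimal value of P1 is $\sum_mE_m^*$, where $E_m^*$ is the optimal value of P2. Under the assumptions of Theorem 1, one batching GPU therefore saves as much user energy as $M$ private ones.

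Constraint (11) can be written as $W_q/f+u_{m,q}\le s^*_{q+1}$. A partition point $q$ is usable exactly when this holds at $f=f_{m,\max}$, and its lowest feasible frequency is then

$$f_{m,0}=f_{m,\min},\qquad f_{m,q}=\max\left\{f_{m,\min},\ \frac{W_q}{s^*_{q+1}-u_{m,q}}\right\}\quad(q\ge1). \tag{12}$$

This recovers Algorithm 1 of [8], with the end points $q=0$ and $q=N$ made explicit.

> **Algorithm 1.** Optimal solution of the simplified P1
>
> 1. Compute $W_0,\dots,W_N$ and $s_1^*,\dots,s^*_{N+1}$.
> 2. For each user $m$, compute $f_{m,q}$ by (12) for every usable $q$.
> 3. Choose a usable $q_m$ that minimizes $E_m(q,f_{m,q})$, and set $f_m^*=f_{m,q_m}$.
> 4. Run sub-tasks $1,\dots,q_m$ of user $m$ locally, and put each later sub-task $n$ in batch $n$.

After step 1, each pair $(m,q)$ needs a constant number of operations. The complexity is therefore $\mathcal O(MN)$, as in [8].

## IV. Extension to More General Scenarios

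The lower bound and the construction are independent halves of the proof, so each can be checked separately when the model changes.

### A. Realistic $F_n(\cdot)$ and Different Latency Constraints

Without the two simplifications, the construction may be infeasible. The lower bound remains available, and it limits how far any feasible solution can be from the optimum.

**Corollary 1.** *Assume (1), (8), and $F_n(b)\ge F_n(1)$ for all $n$ and $b\ge1$. Let $E_m^*(l_m)$ be the optimal value of P2 with $l$ replaced by $l_m$. Then every feasible solution of P1 consumes energy at least $\sum_mE_m^*(l_m)$.*

*Proof.* See Appendix B. ∎

### B. Returning the Final Result

Now suppose that a user who offloads sub-task $N$ also pays $e^{\rm d}_{m,N}=p^{\rm d}_mB_N/R^{\rm d}_m$ to receive the result. The constraints are unchanged, so the deadline still applies to $t_{m,N}$.

**Corollary 2.** *Under the assumptions of Theorem 1, its conclusions hold for this objective if $B_N\le B_n$ for all $1\le n<N$.*

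*Proof.* See Appendix B. ∎

The size condition cannot simply be dropped. Take $M=1$, $N=2$, $l=20$, $(A_1,A_2)=(10,1)$, and $(B_0,B_1,B_2)=(1,1,10)$. Let $\kappa_1$, both frequency limits, and all rates, powers, and edge latencies equal one.

Local computing then costs $11$, and offloading a nonempty suffix costs at least $10$. Offloading only the first sub-task finishes at time $4$ and costs $3$, so property (i) fails.

## V. Conclusion

We have given a direct proof of the structure theorem of Shi *et al.* for co-inference with a common deadline and batch-independent edge latency. The first offloaded sub-task determines a lower bound on the energy of each user, and one timetable attains all these bounds together. The grouping and online algorithms of [8] are outside the scope of this paper. A natural next question is how tight the bound of Corollary 1 is for measured GPU latencies.

## Appendix A: Proof of Theorem 1

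First we solve P2. For fixed $q$, the frequencies in $[f_{m,\min},f_{m,\max}]$ that satisfy (11) form a closed interval, which is nonempty for $q=N$ by (1). When it is nonempty, let $f_{m,q}$ be its least element. Since $E_m(q,f)$ is nondecreasing in $f$, the best of the finitely many pairs $(q,f_{m,q})$ solves P2. Call this pair $(q_m,f_m^*)$ and its cost $E_m^*$.

**Lower bound.** Take any feasible solution of P1 and any user $m$. Let $q$ be the number of sub-tasks before the first one it offloads, with $q=N$ if it offloads none. Then

$$t_{m,n}-t_{m,n-1}\ \ge\ \begin{cases}A_n/f_m, & n\le q,\\ u_{m,q}+F_n(1), & n=q+1,\\ F_n(1), & n>q+1.\end{cases} \tag{13}$$

The first line follows from (6). The second follows from (4) and (7), since $y^{\rm u}_{m,q}=1$. The third follows from (4) and (7) for an offloaded sub-task, and from (6) and (8) for a local one.

Summing (13) over $1\le n\le N$, and using $t_{m,0}=0$ and $t_{m,N}\le l$, shows that $(q,f_m)$ satisfies (11). The user pays for its first $q$ sub-tasks and for the upload that follows them, if there is one. All its other costs are nonnegative. Its energy is therefore at least $E_m(q,f_m)\ge E_m^*$.

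**Construction.** Let user $m$ compute sub-tasks $1,\dots,q_m$ at frequency $f_m^*$ and put each sub-task $n>q_m$ in batch $n$. Start the batches at the times (10), and set

$$t^*_{m,n}=\begin{cases}W_n/f_m^*, & n\le q_m,\\ s^*_{n+1}, & n>q_m.\end{cases}$$

This solution is feasible:

- Batch $k\le N$ contains only sub-task $k$ and lasts at most $F_k(1)=s^*_{k+1}-s^*_k$. Later batches are empty. This gives (3) and (5).
- Nothing is downloaded, and (6) and (7) hold with equality.
- Constraint (4) is exactly (11) for $n=q_m+1$, and it holds with equality for larger $n$.
- All times are nonnegative, since $s^*_k\ge s_1^*\ge0$ by (1) and (8). Also $t^*_{m,N}=l$ if $q_m<N$, and $t^*_{m,N}\le l$ by (11) if $q_m=N$. This gives (9).

User $m$ consumes exactly $E_m^*$, so the solution attains the lower bound and is optimal. Properties (i) and (ii) hold by construction. Finally, in any feasible solution in which user $m$ offloads the same sub-tasks, the lower-bound step shows that $(q_m,f_m)$ satisfies (11). Hence $f_m\ge f_{m,q_m}=f_m^*$, which is (iii). ∎

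## Appendix B: Proofs of Corollaries 1 and 2

*Corollary 1.* The lower-bound step concerns one user at a time, so it applies with $l_m$ in place of $l$. It uses simplification 2) only through the inequality $F_n(b_{n,k})\ge F_n(1)$ in (7), which holds by assumption. ∎

*Corollary 2.* Add $e^{\rm d}_{m,N}$ to $E_m(q,f)$ for every $q<N$. This term does not depend on $f$, so P2 is solved as before.

In the lower-bound step, a user with $q<N$ has a last offloaded sub-task $j\ge1$. It downloads the output of that sub-task at cost $e^{\rm d}_{m,j}\ge e^{\rm d}_{m,N}$, a cost not counted before. The bound thus holds with the added term. In the construction, a user with $q_m<N$ downloads only the result, so the bound is attained. The rest of Appendix A is unchanged. ∎
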